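# Local convergence of the full-step BFGS method in Hilbert spaces without a small initial error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the BFGS method with unit steps in a real Hilbert space, near a minimizer $x^*$ at which the Hessian is continuous and strictly positive. Let the initial Hessian approximation $A_0$ be bounded, selfadjoint and strictly positive. We prove local R-linear convergence whenever the essential spectrum of $A_0^{-1}f''(x^*)$ lies below $5$. The initial error $A_0-f''(x^*)$ need not be small or compact, and the Hessian need not be Lipschitz continuous. A quadratic example shows that $5$ cannot be replaced by any number greater than $4+2\sqrt2$. An application to regularized parameter identification is given.

## 1. Introduction

The local theory of quasi-Newton methods usually assumes that the initial operator is close to the Hessian at the solution. In an infinite-dimensional space this assumption is hard to meet, and it is natural to ask how much of it is needed.

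Yu [15, Theorem 2.6] proved local linear convergence of the full-step BFGS method in a Hilbert space. He assumed that $f''$ is Lipschitz continuous at $x^*$ and that $A_0^{-1}-f''(x^*)^{-1}$ has small Hilbert–Schmidt norm. The essential spectrum of $A_0^{-1}f''(x^*)$ is then contained in $\{1\}$.

In Section 2 we remove both assumptions. Suppose that $f'(x^*)=0$, that $f''$ is continuous at $x^*$, and that $f''(x^*)$ and $A_0$ are bounded, selfadjoint and strictly positive. If the essential spectrum of $A_0^{-1}f''(x^*)$ lies in $[a,b]$, where $0<a\le1\le b<5$, then all starting points sufficiently close to $x^*$ give convergent sequences, and
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le 1-\frac{(5-b)\sqrt a}{25}.$$
We also show that convergence can fail on a quadratic when $b=4+2\sqrt2$, and that the errors can grow geometrically for every larger $b$. The best constant therefore lies between $5$ and $4+2\sqrt2\approx6.83$. We do not determine its exact value. In Section 3 we apply the convergence theorem to the identification problem of [15].

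The closest earlier work falls into the following groups:

1. Bounded deterioration arguments for a small initial error, by Broyden, Dennis and Moré [1], on which [15] is based.
2. The Hilbert space theory of Griewank [4, 5] and of Kelley and Sachs [8]. Griewank obtains superlinear convergence for Lipschitzian problems with compact initial error, and relates the linear rate to the essential norm of that error.
3. Explicit local rates for unit steps in $\mathbb R^n$, by Rodomanov and Nesterov [12] for an initial matrix that dominates the Hessian, and by Jin and Mokhtari [7] for a small initial error.
4. Global results for arbitrary initial matrices in $\mathbb R^n$, which use a line search or an adaptive step; see Powell [10], Byrd and Nocedal [2], and more recently [3, 6, 11, 14].
5. Numerical failures of the full-step method on quadratics, reported by Liu [9].

On a quadratic, every full step reduces the error in the Hessian norm if the spectrum of $A_0^{-1}f''(x^*)$ lies in $(0,2)$. Beyond $2$ a step can increase that error, so an argument by contraction of this norm stops there. We know of no published convergence theorem for the full-step method that admits every essential spectrum in an interval reaching beyond $2$.

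Finally, we record the origin of the tools. The potential in Definition 2.4 is a truncated form of the trace and determinant potentials of [2, 10]. The energy in Lemma 2.3 is built from resolvents of the current BFGS operator. A related energy, $\langle A_k(x_k-x^*),x_k-x^*\rangle$, is used for nonsmooth problems by Xie [13]. The counterexample uses the standard device of defining a spectral measure by a quadratic equation for its Stieltjes transform.

## 2. The full-step BFGS method in Hilbert spaces

Let $H$ be a real Hilbert space with dual $H'$, and consider the minimization of a real function $f$ on $H$. Given $x_0\in H$ and $A_0\in\mathscr L(H;H')$, the method is
$$A_ks_k=-f'(x_k),\qquad x_{k+1}=x_k+s_k,\qquad y_k=f'(x_{k+1})-f'(x_k),\tag{2.1}$$
$$A_{k+1}=A_k+\frac{y_k\langle y_k,\cdot\rangle}{\langle y_k,s_k\rangle}-\frac{A_ks_k\langle A_ks_k,\cdot\rangle}{\langle A_ks_k,s_k\rangle}.\tag{2.2}$$
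If $x_k=x^*$, the method stops and we put $x_j=x^*$ for $j>k$.

An operator $A$ is called *strictly positive* if it is bounded and selfadjoint and $\langle Ah,h\rangle\ge\lambda\|h\|^2$ for some $\lambda>0$ and all $h$. We make the following assumptions.

**H1** $f$ is twice Fréchet differentiable near $x^*$, $f''$ is continuous at $x^*$, and $f'(x^*)=0$.

**H2** $T=f''(x^*)$ and $A_0$ are strictly positive.

**H3** The essential spectrum of $A_0^{-1}T$ is contained in $[a,b]$, where $0<a\le1\le b<5$.

A suitable $a$ always exists by **H2**, so **H3** restricts only the top of the essential spectrum.

We normalize the problem as follows. Take $x^*=0$, and give $H$ the equivalent inner product $(u,v)=\langle Tu,v\rangle$, with norm $|\cdot|$. Put $g=T^{-1}f'$, and replace $A_k,y_k$ by $T^{-1}A_k,T^{-1}y_k$. Write $B_k=A_k^{-1}$ and $(u\otimes v)h=(v,h)u$. Then $B_0$ is the operator in **H3**, $s_k=-B_kg(x_k)$, and the update becomes
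$$A_+=A-\frac{As\otimes As}{(As,s)}+\frac{y\otimes y}{(y,s)}.\tag{2.3}$$
By **H1**, for every $\eta>0$ there is $r(\eta)>0$ such that
$$|g(x')-g(x)-(x'-x)|\le\eta|x'-x|\qquad\text{if } |x|,|x'|\le r(\eta).\tag{2.4}$$

When $y=s$, the inverse of (2.3) is
$$U(B,s)=PBP+(I-P),$$
where $B=A^{-1}$ and $P$ is the orthogonal projection onto $s^\perp$. Any interval containing $1$ and the spectrum of $B$ contains the spectrum of $U(B,s)$. For real $\zeta$ outside such a closed interval, and $R=(B-\zeta)^{-1}$, direct multiplication gives
$$(U(B,s)-\zeta)^{-1}=R-\frac{Rs\otimes Rs}{(Rs,s)}+\frac{s\otimes s}{(1-\zeta)|s|^2}.\tag{2.5}$$

We first study one step for $f(x)=|x|^2/2$. For a strictly positive $B$ and $x\ne0$, put
$$s=-Bx,\qquad M=(Bx,x),\qquad m=M/|s|^2,\qquad B^\circ=U(B,s).$$
The new point is $x+s=z^\circ+e^\circ$, where $z^\circ=x+ms$ is orthogonal to $s$ and $e^\circ=(1-m)s$. Thus
$$|z^\circ|^2=|x|^2-mM,\qquad |e^\circ|^2=|s|^2-2M+mM.\tag{2.6}$$
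Define $\psi_\zeta(B,x)=(B(B-\zeta)^{-1}x,x)$.

**LEMMA 2.1.** *Let $J\subset(0,\infty)$ be a compact interval containing $1$ and the spectrum of $B$. For real $\zeta\notin J$, put $\psi=\psi_\zeta(B,x)$ and $\Phi=((B-\zeta)^{-1}s,s)$. Then $\Phi=M+\zeta\psi$ and*
$$\psi_\zeta(B^\circ,z^\circ)=\frac{M\psi}{\Phi}-mM.\tag{2.7}$$

PROOF. With $R=(B-\zeta)^{-1}$, the identity $BR=I+\zeta R$ gives
$$\Phi=M+\zeta\psi,\qquad (Rx,s)=-\psi,\qquad \zeta(Rx,x)=\psi-|x|^2.$$
The operator $R-Rs\otimes Rs/\Phi$ annihilates $s$. Since $z^\circ=x+ms$ is orthogonal to $s$, (2.5) yields
$$((B^\circ-\zeta)^{-1}z^\circ,z^\circ)=(Rx,x)-\psi^2/\Phi.$$
Hence $\psi_\zeta(B^\circ,z^\circ)=|z^\circ|^2+\psi-|x|^2-\zeta\psi^2/\Phi$, which is (2.7) by (2.6). ∎

**DEFINITION 2.2.** Let $J\subset(0,\infty)$ be a compact interval with $1$ in its interior. A *certificate on $J$ with factor $\rho$* consists of continuous functions $v>0$ and $p$ on $J$, and a number $c>0$, such that
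$$p\le\rho^2v\ \text{ on }J,\qquad p(1)\le\rho^2c,\tag{2.8}$$
and
$$(v(B^\circ)z^\circ,z^\circ)+c|e^\circ|^2\le(p(B)x,x)\tag{2.9}$$
for every selfadjoint $B$ with spectrum in $J$, on any Hilbert space, and every $x\neq0$.

The *elementary certificate* is $v=1$, $c=1$, $p(t)=(1-t)^2$. Its factor is $\max_J|1-t|$. To pass beyond $2$, we give the component along the last step a much smaller weight than $v(1)$.

**LEMMA 2.3.** *Let $0<a\le1\le b<5$, and put*
$$\gamma=\frac{5-b}{25},\qquad \alpha=\gamma a,\qquad \beta=5-20\gamma,\qquad \rho=1-\gamma\sqrt a.$$
*Then $\alpha<a$ and $b<\beta$. Every compact interval $J\subset(\alpha,\beta)$ with $1$ in its interior has a certificate with factor $\rho$.*

PROOF. We have $0<\gamma\le4/25$, $\beta=1+4b/5\in[9/5,5)$ and $(1-\rho)^2/\alpha=\gamma$. The first assertion follows. Take $c=5$ and
$$v(t)=\frac{14t}{t-\alpha}+\frac{9t}{\beta-t},\qquad 
p(t)=t\left[\frac{14\rho^2}{t-\alpha}+\frac4{\beta-t}+14\gamma-\frac{25}\beta+5t-10\right].$$

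In the notation of Lemma 2.1, for $\zeta\ne0$ and any real $\theta$,
$$\theta^2\psi+\frac{(1-\theta)^2M}{\zeta}-\frac{M\psi}{\Phi}=\frac{(\theta\Phi-M)^2}{\zeta\Phi}.$$
The right-hand side is nonnegative for $\zeta=\alpha$ and nonpositive for $\zeta=\beta$. Choose $\theta=\rho$ in the first case and $\theta=-2/3$ in the second. Then (2.7) gives
$$\psi_\alpha(B^\circ,z^\circ)\le\rho^2\psi_\alpha(B,x)+\gamma M-mM,$$
$$-\psi_\beta(B^\circ,z^\circ)\le-\frac49\psi_\beta(B,x)-\frac{25M}{9\beta}+mM.$$
Multiply these inequalities by $14$ and $9$, add them, and add five times the second identity in (2.6). The terms $mM$ cancel, and the result is (2.9).

It remains to check (2.8). Put $\ell=9\rho^2-4$, so that $0<5-18\gamma\le\ell\le5$. For $t<\beta$,
$$5t-\frac{\ell}{\beta-t}\le5\beta-2\sqrt{5\ell}\le5\beta-2\ell\le15-64\gamma.$$
Also $25/\beta\ge5+20\gamma$. Therefore
$$\frac{p(t)-\rho^2v(t)}{t}=14\gamma-\frac{25}\beta-10+5t-\frac\ell{\beta-t}\le-70\gamma<0.$$

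For $4/3\le\beta\le5$ we have $4(4\beta-5)-3\beta(\beta-1)=(3\beta-4)(5-\beta)\ge0$. Hence
$$\frac4{\beta-1}-\frac{25}\beta+4=-\frac{(5-\beta)(4\beta-5)}{\beta(\beta-1)}\le-15\gamma.$$
Since $1-\alpha\ge\rho$, we obtain
$$p(1)-5\rho^2\le14\rho-5\rho^2-9-\gamma=-(1-\rho)(9-5\rho)-\gamma<0.$$
This proves (2.8). ∎

The operators $B_k$ may have eigenvalues outside $J$, and we have no uniform bound on $\|B_k\|$ or $\|A_k\|$. We control these eigenvalues by a potential. Fix
$$0<a_2<a_1<a\le b<b_1<b_2,\qquad J=[a_2,b_2].$$

**DEFINITION 2.4.** A strictly positive operator $B$ is *admissible* if its essential spectrum lies in $[a,b]$. For such $B$, set $\Psi=\Psi_++\Psi_-$, where
$$\Psi_+(B)=\sum_{t>b_1}\log\frac t{b_1},\qquad \Psi_-(B)=\sum_{t<a_1}\left(\frac1t-\frac1{a_1}\right).$$
The sums run over the eigenvalues of $B$, with multiplicity, and have finitely many terms.

Write $X_L$ for the compression of an operator $X$ to a subspace $L$, and put $A=B^{-1}$. By the min–max principle,
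$$\Psi_+(B)=\max_L\log\det(B_L/b_1),\qquad \Psi_-(B)=\max_L\operatorname{tr}(A_L-a_1^{-1}I),\tag{2.10}$$
where $L$ ranges over the finite-dimensional subspaces and $L=\{0\}$ contributes $0$.

**LEMMA 2.5.** *Let $B=A^{-1}$ be admissible, let $s\ne0$, and put $B^\circ=U(B,s)$ and $\Delta=\Psi(B)-\Psi(B^\circ)$.*

(i) *We have $\Delta\ge0$ and $|s|\le b_1e^\Delta|As|$.*

(ii) *Let $\Pi$ be the spectral projection of $B$ for $J$. If $\Delta\le1$, then*
$$|(I-\Pi)s|+|(I-\Pi)As|\le C\sqrt\Delta\,|As|,$$
*where $C$ depends only on $a_1,a_2,b_1,b_2$.*

(iii) *If $|y-s|\le\eta|s|$ with $\eta\le1/2$, then (2.3) has an admissible inverse $B_+$, and*
$$\|A_+-(B^\circ)^{-1}\|\le11\eta,\qquad \Psi(B_+)\le\Psi(B)-\Delta+21\eta.$$

PROOF. We may assume $|s|=1$. The operator $B^\circ$ is admissible, being strictly positive and a finite-rank perturbation of $B$. Put
$$u=\frac{As}{\sqrt{(As,s)}},\qquad A^\circ=(B^\circ)^{-1}=A-u\otimes u+s\otimes s,\qquad \Delta_\pm=\Psi_\pm(B)-\Psi_\pm(B^\circ).$$
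Let $\Pi_1$ and $\Pi_2$ be the spectral projections of $B$ for $(0,a_2)$ and $(b_2,\infty)$.

Define $G=\max(I,B/b_1)$ by the functional calculus. Then $G-I$ has finite rank and $\det G=e^{\Psi_+(B)}$. Let $L$ be the span of the eigenvectors of $B^\circ$ with eigenvalues above $b_1$. Since $B^\circ s=s$, we have $L\perp s$ and $B^\circ_L=B_L\le b_1G_L$. Let $E$ be the finite-dimensional space spanned by $L$, $s$ and the range of $G-I$. As $G\ge I$, interlacing and Cramer's rule give
$$e^{\Psi_+(B^\circ)}\le\det G_L\le\det G_{E\cap s^\perp}=(G^{-1}s,s)\det G.$$
Thus $(G^{-1}s,s)\ge e^{-\Delta_+}$. Since $G^{-1}=\min(I,b_1A)$, it follows that
$$\Delta_+\ge0,\qquad (As,s)\ge\frac{e^{-\Delta_+}}{b_1},\qquad \Bigl(1-\frac{b_1}{b_2}\Bigr)|\Pi_2s|^2\le\Delta_+.\tag{2.11}$$

Next let $Q$ be the spectral projection of $A^\circ$ for $(a_1^{-1},\infty)$, and let $D$ be the positive part of $A-a_1^{-1}I$. Both have finite rank, and $Qs=0$. Hence
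$$\Psi_-(B^\circ)=\operatorname{tr}Q(A-a_1^{-1}I)-|Qu|^2\le\operatorname{tr}QD-|Qu|^2.$$
We have $\Psi_-(B)=\operatorname{tr}D$ and $D\ge\tau\Pi_1$, where $\tau=a_2^{-1}-a_1^{-1}$. Therefore
$$\Delta_-\ge|Qu|^2+\operatorname{tr}(I-Q)D\ge|Qu|^2+\tau\|\Pi_1(I-Q)\|^2\ge0.$$
Together with (2.11), this proves (i). It also gives
$$|\Pi_1u|\le\sqrt{\Delta}+\sqrt{\Delta/\tau}\,|u|.$$
Since $|u|^2\ge(As,s)\ge e^{-\Delta}/b_1$, we get $|\Pi_1As|\le C\sqrt\Delta\,|As|$ when $\Delta\le1$. Now (ii) follows from (i), (2.11) and the bounds
$$|\Pi_1s|\le a_2|\Pi_1As|,\qquad |\Pi_2As|\le|\Pi_2s|/b_2.$$

For (iii), put $\hat y=y/\sqrt{(y,s)}$. Then $|\hat y-s|\le3\eta$, so
$$A_+-A^\circ=\hat y\otimes\hat y-s\otimes s$$
has trace norm at most $11\eta$. Moreover, $A-u\otimes u$ annihilates $s$. Hence $A_+=Z^*A^\circ Z$ with $Z=I+s\otimes(\hat y-s)$, and
$$B_+=W^*B^\circ W,\qquad W=(Z^*)^{-1}=I-\frac{(\hat y-s)\otimes s}{\sqrt{(y,s)}}.$$
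In particular $B_+$ is admissible, and (2.10) gives $\Psi_-(B_+)\le\Psi_-(B^\circ)+11\eta$.

The operator $W$ is the identity on $s^\perp$, and $\|W\|\le1+5\eta$. For any finite-dimensional $L$, at most one eigenvalue of $(W^*W)_L$ exceeds $1$. Consequently
$$\det(B_+)_L=\det B^\circ_{WL}\,\det(W^*W)_L\le(1+5\eta)^2\det B^\circ_{WL}.$$
By (2.10), $\Psi_+(B_+)\le\Psi_+(B^\circ)+10\eta$. This completes (iii). ∎

Fix a certificate on $J$ with factor $\rho$. Extend $v$ and $p$ continuously to $(0,\infty)$, making them constant on each side of $J$. Then (2.8) holds on $(0,\infty)$. For an orthogonal decomposition $x=z+e$, define
$$V(B,z,e)=(v(B)z,z)+c|e|^2.$$
This lies between two positive multiples of $|x|^2$, with constants independent of $B$.

**LEMMA 2.6.** *For each $\varepsilon>0$ there are $\delta\in(0,1/2]$ and $N\ge2$ with the following property. Let $B=A^{-1}$ be admissible, let $x=z+e\ne0$ with $z\perp e$, and let $s=-Bg$. Suppose that the vectors $g$, $y$ and $e$ satisfy*
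$$|g-x|\le\delta|x|,\qquad |y-s|\le\delta|s|,\qquad |Ae-e|\le\delta|e|.\tag{2.12}$$
*Write $x+s=z_++e_+$, with $e_+$ parallel and $z_+$ orthogonal to $s$. Let $B_+$ and $\Delta$ be as in Lemma 2.5. Then $V=V(B,z,e)$ and $V_+=V(B_+,z_+,e_+)$ satisfy*
$$V_+\le(\rho^2+\varepsilon)V\qquad\text{if }\Delta\le\delta,\tag{2.13}$$
*and in every case*
$$V_+\le(\rho^2+\varepsilon)e^{N\Delta}V.\tag{2.14}$$

PROOF. By homogeneity, take $|x|=1$. First suppose $\Delta\le\delta$. Below, $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in $B$ and the vectors.

Let $\Pi$ be as in Lemma 2.5, and put $\tilde x=\Pi g$ and $\tilde s=\Pi s=-B\tilde x$. That lemma gives
$$\tilde x=x+o(1),\qquad \tilde s=s+o(1).$$
Furthermore,
$$a_2|\tilde x|\le|\tilde s|\le b_2|\tilde x|,\qquad ((I+B)^{-1}\tilde s,\tilde s)\ge\frac{|\tilde s|^2}{1+b_2}.$$
Put $\tilde B=U(B,\tilde s)$. Formula (2.5), with $\zeta=-1$, shows that
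$$\|(I+U(B,s))^{-1}-(I+\tilde B)^{-1}\|=o(1).$$
Lemma 2.5(iii) and the identity $(I+B)^{-1}=I-(I+A)^{-1}$ then give
$$\|(I+B_+)^{-1}-(I+\tilde B)^{-1}\|=o(1).$$

Both $v(t)$ and $p(t)$ are continuous functions of $1/(1+t)$ on $[0,1]$. Uniform approximation by polynomials in this variable yields $\|v(B_+)-v(\tilde B)\|=o(1)$. It also yields $p(B)e=p(1)e+o(1)$, because
$$(I+B)^{-1}e-\tfrac12e=\tfrac12(I+A)^{-1}(Ae-e)=o(1).$$

Write $\tilde x+\tilde s=\tilde z+\tilde e$, with $\tilde e$ parallel and $\tilde z$ orthogonal to $\tilde s$. Then $\tilde z=z_++o(1)$ and $\tilde e=e_++o(1)$. The space $\Pi H$ contains $\tilde x$ and $\tilde s$ and reduces both $B$ and $\tilde B$. The restriction of $B$ to it has spectrum in $J$. Applying (2.9) there, and then (2.8), we obtain
$$\begin{aligned}V_+&=(v(\tilde B)\tilde z,\tilde z)+c|\tilde e|^2+o(1)\\
&\le(p(B)x,x)+o(1)\\
&=(p(B)z,z)+p(1)|e|^2+o(1)\le\rho^2V+o(1).\end{aligned}$$
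Since $V$ is bounded away from zero, (2.13) holds for small enough $\delta$. Fix such a $\delta$.

For arbitrary $\Delta$, Lemma 2.5(i) gives $|x+s|\le(1+2b_1e^\Delta)|x|$. Thus $V_+\le C_1e^{2\Delta}V$ for a constant $C_1$. Choose $N\ge2$ with $C_1e^{-(N-2)\delta}\le\rho^2+\varepsilon$. Then (2.14) holds for $\Delta>\delta$, and it follows from (2.13) for $\Delta\le\delta$. ∎

**THEOREM 2.7.** *Assume **H1**–**H3**. There is $r_0>0$, depending on $f$ and $A_0$, such that for $\|x_0-x^*\|\le r_0$ the method (2.1)–(2.2) is well defined, $x_k\to x^*$, and*
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\min\left\{1-\frac{(5-b)\sqrt a}{25},\ \max(1-a,\,b-1)\right\}.\tag{2.15}$$
*If $f$ is quadratic, these conclusions hold for every $x_0\in H$.*

PROOF. Choose $J\subset(\alpha,\beta)$ with $[a,b]$ in its interior, and use the certificate of Lemma 2.3. Fix $\varepsilon>0$ with $\rho^2+2\varepsilon<1$. Take $\delta$ and $N$ from Lemma 2.6, and choose $\eta\in(0,\delta]$ with
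$$(\rho^2+\varepsilon)e^{21N\eta}\le\rho^2+2\varepsilon.$$
Put $e_0=0$. For $k\ge1$, let $e_k$ be the orthogonal projection of $x_k$ onto the span of $s_{k-1}$. Set
$$z_k=x_k-e_k,\qquad \mathcal E_k=V(B_k,z_k,e_k)\,e^{N\Psi(B_k)}.$$

Suppose that $x_k\neq0$, that $B_k$ is admissible, and that $x_{k-1},x_k,x_{k+1}$ lie in the ball of radius $r(\eta)$. For $k=0$ we omit $x_{k-1}$. By (2.4) and the secant equation $A_ks_{k-1}=y_{k-1}$, the conditions (2.12) hold with $\eta$ in place of $\delta$. Lemma 2.5(iii) and (2.14) show that $B_{k+1}$ is admissible and
$$\mathcal E_{k+1}\le(\rho^2+2\varepsilon)\mathcal E_k.\tag{2.16}$$

To keep the iterates in the ball, note that $\|B_k\|\le b_1e^{\Psi(B_k)}$. Whenever $|x_k|\le r(\eta)$, we therefore have
$$\max(|x_k|,|x_{k+1}|)\le(1+2b_1e^{\Psi(B_k)})|x_k|\le C_2\sqrt{\mathcal E_k},\tag{2.17}$$
where $C_2$ is independent of $k$; here we used $N\ge2$. For all sufficiently small $x_0$, both $|x_0|$ and $C_2\sqrt{\mathcal E_0}$ are at most $r(\eta)$. Induction with (2.16) and (2.17) shows that the method is well defined, stays in the ball, and converges R-linearly to $0$. If $f$ is quadratic, (2.4) holds on all of $H$, so $x_0$ is unrestricted.

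Now fix a convergent sequence of this kind that does not terminate. Take any interval $J$ as in Definition 2.4, any certificate on it with factor $\rho$, and any $\varepsilon>0$. Since $x_k\to0$, the derivation of (2.16) applies with these data for all large $k$. Hence
$$\limsup_{k\to\infty}|x_k|^{1/k}\le(\rho^2+2\varepsilon)^{1/2}.$$
Let $\varepsilon\to0$. The certificate of Lemma 2.3 gives the first bound in (2.15). The elementary certificate, with $J$ shrinking to $[a,b]$, gives the second. ∎

If $A_0-T$ is compact, we may take $a=b=1$. Theorem 2.7 then gives R-superlinear convergence, whatever the size of $A_0-T$. The following corollary recovers the Q-superlinear conclusion of [15, Theorem 2.7] without a small initial error. It is a statement of the type obtained by Griewank [4, 5].

**COROLLARY 2.8.** *In Theorem 2.7, suppose also that $\|f''(x)-f''(x^*)\|\le L\|x-x^*\|$ near $x^*$. Unless the method terminates,*
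$$\limsup_{k\to\infty}\frac{|x_{k+1}-x^*|}{|x_k-x^*|}\le\max(1-a,\,b-1).$$
*In particular, the convergence is Q-superlinear if $A_0-T$ is compact.*

PROOF. The numbers $\eta_k=|y_k-s_k|/|s_k|$ are $O(|x_k|+|x_{k+1}|)$, and hence summable. Put $\Delta_k=\Psi(B_k)-\Psi(U(B_k,s_k))$. Summing Lemma 2.5(iii) and using $\Psi\ge0$ gives $\sum\Delta_k<\infty$. Thus, for each $J$ and $\varepsilon$, (2.13) applies to the elementary certificate for all large $k$. Let $\varepsilon\to0$ and let $J$ shrink to $[a,b]$. ∎

We now show that an upper bound such as that in **H3** is necessary.

**THEOREM 2.9.** *Let $b\ge4+2\sqrt2$. There are a separable Hilbert space $H$, a strictly positive $A_0$, a vector $\bar x\ne0$ and a number $\rho\ge1$ with the following properties for $f(x)=\|x\|^2/2$. The spectrum of $A_0^{-1}f''(0)$ lies in $[1,b]$, and for every nonzero multiple $x_0$ of $\bar x$ the method (2.1)–(2.2) gives*
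$$\|x_k\|=\rho^k\|x_0\|,\qquad k=0,1,\dots.$$
*If $b>4+2\sqrt2$, one can take $\rho>1$.*

PROOF. For $\sigma\ge1$, put
$$m=\frac1{1+\sigma},\qquad \rho=1+(\sigma-1)\sqrt m,\qquad \kappa=\frac m\rho.$$
Since $\kappa\sigma<1$, the polynomial $(\xi+\sigma)^2-4\xi/\kappa$ has two roots $0<\xi_-<\xi_+$. They depend continuously on $\sigma$, and equal $3\pm2\sqrt2$ when $\sigma=1$. Take $\sigma=1$ if $b=4+2\sqrt2$. Otherwise take $\sigma>1$ so close to $1$ that $1+\xi_+\le b$.

Let $S(\xi)=\sqrt{(\xi-\xi_-)(\xi-\xi_+)}$ be the branch analytic off $[\xi_-,\xi_+]$ with $S(\xi)\sim\xi$ at infinity. It is negative for real $\xi<\xi_-$, and $S(0)=-\sigma$. Define
$$F(\xi)=1-\frac{\kappa(\xi+\sigma)(\xi+\sigma-S(\xi))}{2\xi}.$$
The product of $F$ and the function obtained by replacing $S$ with $-S$ is $1$. Consequently
$$F+\frac1F=2-\frac{\kappa(\xi+\sigma)^2}{\xi},\qquad F(\xi)\sim-\frac1{\kappa\xi}\quad(\xi\to\infty).\tag{2.18}$$

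The residue of $F$ at $0$ is $-\kappa\sigma^2$. On the upper side of the cut, its imaginary part is $\kappa(\xi+\sigma)|S(\xi)|/(2\xi)\ge0$. By Cauchy's formula,
$$\Phi(\zeta):=\frac{F(\zeta-1)}\rho=\int\frac{d\mu(t)}{t-\zeta},$$
where $\mu$ is a positive measure on $\{1\}\cup[1+\xi_-,1+\xi_+]$. Its total mass is $1/(\kappa\rho)=1/m$.

At $\xi=-1$, (2.18) reads $F+1/F=\rho+1/\rho$. Since $\sigma\ge1$ and $S(-1)<0$, the value $F(-1)$ is the larger root of this equation. Thus $\Phi(0)=1$. Using $(\rho-1)^2=m(\sigma-1)^2$, we can rewrite (2.18) as
$$\rho^2\Phi(\zeta)+\frac1{\Phi(\zeta)}=1+\rho^2-\zeta\left(m+\frac{(1-m)^2}{m(\zeta-1)}\right).\tag{2.19}$$

Take $H$ to be real $L^2(\mu)$, identified with its dual. Let $B_0=A_0^{-1}$ be multiplication by $t$, and let $\bar x(t)=-1/t$. By homogeneity it suffices to treat $x_0=\bar x$, for which $s_0=1$. For real $\zeta<1$, put
$$\Phi_k(\zeta)=((B_k-\zeta)^{-1}s_k,s_k),\qquad M_k=(B_kx_k,x_k),\qquad m_k=M_k/|s_k|^2.$$
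Then $\Phi_0=\Phi$, and
$$\Phi_k(0)=M_k,\qquad \Phi_k'(0)=|x_k|^2,\qquad -\zeta\Phi_k(\zeta)\to|s_k|^2\quad(\zeta\to-\infty).$$

The component of $x_{k+1}$ along $s_k$ is fixed by $B_{k+1}$ and has squared norm $(1-m_k)^2M_k/m_k$. Lemma 2.1 therefore gives
$$\Phi_{k+1}=M_{k+1}+M_k-\frac{M_k^2}{\Phi_k}-M_k\zeta\left(m_k+\frac{(1-m_k)^2}{m_k(\zeta-1)}\right).$$
Suppose that $\Phi_k=\rho^{2k}\Phi$. Then $M_k=\rho^{2k}$ and $m_k=m$, so (2.19) yields
$$\Phi_{k+1}=M_{k+1}+\rho^{2k+2}(\Phi-1).$$
Letting $\zeta\to-\infty$ shows that $M_{k+1}=\rho^{2k+2}$. Hence $\Phi_k=\rho^{2k}\Phi$ for all $k$, by induction. Differentiating at $0$ gives $|x_k|^2=\rho^{2k}|x_0|^2$. ∎

## 3. Identification of a parabolic system

In [15], the coefficient $q$ in
$$\partial_tu-\Delta u+q^2u^2=0$$
is estimated from a measurement $z$ of the state at a final time $t_f$, with given initial and boundary data. One minimizes
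$$\mathcal J(q)=\mathcal I(q)+\frac\nu2\|q\|_H^2,\qquad \mathcal I(q)=\frac12\|u(\cdot,t_f;q)-z\|_{L^2(\Omega)}^2.$$
Here $\nu>0$, and $H$ is a Sobolev space compactly embedded in a Hölder space $X$. Let $K:H\to H'$ be the Riesz isometry. We use the following assumptions.

**A1.** $\mathcal I$ is twice continuously Fréchet differentiable on a neighbourhood in $X$ of a point $q^*\in H$.

**A2.** $\mathcal J'(q^*)=0$, and $\mathcal J''(q^*)$ is strictly positive on $H$.

Differentiability for the equation above is treated in [15, Theorems 3.1 and 3.3]. The next result uses only the stated assumptions and the compact embedding.

**THEOREM 3.1.** *Assume **A1** and **A2**. Let $A_0$ be strictly positive, and let the spectrum of $A_0^{-1}K$ lie in $[\lambda_1,\lambda_2]$, where $\lambda_1>0$ and $\nu\lambda_2<5$. Then the full-step BFGS method for $\mathcal J$ converges to $q^*$ from every $q_0$ sufficiently close to $q^*$ in $H$. The bound (2.15) holds with*
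$$a=\min(1,\nu\lambda_1),\qquad b=\max(1,\nu\lambda_2).$$

PROOF. Assumptions **H1** and **H2** hold for $f=\mathcal J$. By **A1**, the operator $\mathcal I''(q^*):H\to H'$ factors through the compact embedding $H\subset X$, and so is compact. Hence $A_0^{-1}\mathcal J''(q^*)$ and $\nu A_0^{-1}K$ have the same essential spectrum. This proves **H3**, and Theorem 2.7 applies. ∎

The condition on $A_0$ can be checked without knowing $q^*$, the data or the state equation. For example, $A_0=K$ is allowed for every $\nu<5$. For this choice and $\nu\ne1$, the error $A_0-\mathcal J''(q^*)$ is not compact, so the convergence theorems of [15] do not apply.
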